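# Distributed Stochastic Frank–Wolfe with One Atom per Message, and the Bit Complexity of Nonconvex Optimization over $\ell_q$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many bits a network must exchange to solve a constrained stochastic problem whose local gradients are bounded and Lipschitz in the Euclidean norm. We give a decentralized Frank–Wolfe method in which each agent, in each iteration, draws one sample, performs one linear minimization, and transmits only the resulting atom or a compressed version of it. Under bounded variance and mean-square smoothness, its error after $K$ iterations is $O(K^{-1/2})$ for convex objectives, and its Frank–Wolfe gap is $O(K^{-1/3})$ for nonconvex ones. We then prove lower bounds for arbitrary randomized protocols, even when each agent knows its objective exactly. Consider a fixed network and the unit $\ell_q$ ball of $\mathbb R^p$, where $1\le q<2$ and $p$ is at least a polynomial in $1/\varepsilon$. Reaching gap $\varepsilon$ requires $\Omega(\varepsilon^{-(2+q)/(2-q)})$ bits, and the method attains this bound within a factor $O(\log p)$. On polytopes with $N$ vertices it uses $O(\varepsilon^{-3}\log N)$ bits. For $N$ at least a polynomial in $1/\varepsilon$, this is optimal in the worst case up to factors $\log(1/\varepsilon)$ and $\log\log N$.

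**Index Terms—** Distributed optimization, Frank–Wolfe algorithms, stochastic optimization, communication complexity.

## I. Introduction

In distributed stochastic optimization, $n\ge2$ agents on a connected graph jointly solve

$$\min_{x\in\mathcal X}F(x):=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E[f_i(x,\xi^i)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^p$ is compact and convex, and only agent $i$ can sample $\xi^i$.

Frank–Wolfe (FW) methods access $\mathcal X$ by minimizing linear functions over it. The minimizers, called *atoms*, often have short descriptions. An atom of the $\ell_1$ ball is one signed index, and an atom of the trace norm ball has rank one.

Hou, Zeng, Wang, Sun and Chen [1] showed that a distributed FW method can solve (1) with one sample per iteration. Their method, DMFW, has rate $O(K^{-1/2})$ for convex $F$ and $O(1/\log K)$ for nonconvex $F$. Its agents exchange full iterates and gradient trackers, so the short descriptions of atoms save no communication. This leads to the question: *how many bits must cross the network to solve (1), and can a one-sample FW method work with that many?*

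We answer it, up to logarithmic factors and for any fixed network, for high-dimensional $\ell_q$ balls with $1\le q<2$ and for worst-case polytopes.

### A. Related Works

**Projection-free stochastic methods** reach the rates $K^{-1/2}$ and $K^{-1/3}$ on a single machine with one sample per step [2], using recursive momentum [3].

**Distributed FW methods** usually exchange gradient information [1], [4], possibly in compressed form [5], [6]. Bellet et al. [7] give communication bounds for a different, convex problem in which the atoms are divided among the agents.

The closest algorithm is FedFW of Dadras et al. [8], whose clients send only atoms to a server. It applies the quadratic penalty of [9] to the consensus constraint, and we use the same idea. Its stochastic version has rate $K^{-1/3}$ for convex problems and no nonconvex guarantee. We also use public copies of iterates, as in [10], and Maurey sparsification, which Acharya et al. [11] applied to convex learning with sublinear communication. Table I compares the rates.

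**Communication lower bounds** for convex optimization go back to Tsitsiklis and Luo [12]. The nonconvex bounds in [13], [14] restrict the form of the algorithms or of their messages. Unrestricted bounds are known for local search [15] and potential games [16], but they do not give the accuracy exponent for (1).

Our discrete hard problem resembles hidden pointer chasing [17]. We analyze it with the gadget and symmetry argument of Göös and Pitassi [18]. Embedding a path as a valley of a potential follows [19], [20].

**Table I. Convergence rates and messages**

| Method | Setting | Gradients | Message | Convex | Nonconvex |
|---|---|---|---|---|---|
| 1-SFW [2] | one agent | one sample | none | $K^{-1/2}$ | $K^{-1/3}$ |
| DeFW [4] | graph | exact | full vectors | $K^{-1}$ | $K^{-1/2}$ |
| DMFW [1] | graph | one sample | full vectors | $K^{-1/2}$ | $1/\log K$ |
| FedFW [8] | server | exact | atom | $K^{-1/2}$ | $K^{-1/3}$ |
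| FedFW-sto [8] | server | one sample | atom | $K^{-1/3}$ | not given |
| **This work** | graph | one sample | coded atom | $K^{-1/2}$ | $K^{-1/3}$ |

### B. Our contributions

1. We give a one-sample decentralized FW method that exchanges only atoms and tolerates their random compression. It keeps the convex rate of [1] and improves the nonconvex rate to $K^{-1/3}$ (Theorems 1 and 2).

2. Our main result is that every protocol needs $\Omega(\varepsilon^{-(2+q)/(2-q)})$ bits for smooth nonconvex optimization over the high-dimensional $\ell_q$ ball, $1\le q<2$ (Theorem 3). On a fixed network, the method matches this up to $O(\log p)$. To our knowledge, these exponents were not previously known.

3. We show that the cost $O(\varepsilon^{-3}\log N)$ on polytopes with $N$ vertices is nearly optimal in the worst case, in both $\varepsilon$ and $\log N$ (Theorem 4).

## II. Preliminaries and Algorithm Design

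### A. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, or spectral for matrices. The unit $\ell_q$ ball of $\mathbb R^p$ is $\mathbb B_q^p$. For $1\le q<2$ we put

$$\alpha=\frac{2q}{2-q},\qquad\text{so that}\qquad \alpha+1=\frac{2+q}{2-q}.$$

Let $D$ be the diameter of $\mathcal X$ and $F^*$ the optimal value of (1). Stationarity is measured by the FW gap

$$\operatorname{gap}(x)=\max_{u\in\mathcal X}\langle\nabla F(x),x-u\rangle .$$

The Gaussian width of $\mathcal X$ is $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle$, where $Z$ is standard normal.

A *$\beta$-code* is a random map $Q$ from atoms to $\mathbb R^p$ such that

$$\|\mathbb EQ(\theta)-\theta\|\le\beta D,\qquad \mathbb E\|Q(\theta)-\theta\|^2\le D^2 .$$

Its *length* is the number of bits used to describe $Q(\theta)$. The identity is a $0$-code. A code may have variance of order $D^2$, and its values need not be feasible.

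### B. Algorithm design

Agent $i$ holds a feasible iterate $x^i_k$, a gradient estimate $y^i_k$, and a public copy $z^i_k$ that its neighbors also maintain. The edge weights are $c_{ij}$.

**Algorithm 1: Atom-Exchange Frank–Wolfe**

*Input:* a common point $x_1\in\mathcal X$, a code $Q$, and sequences $\eta_k,\lambda_k$. Set $x_1^i=z_1^i=x_1$ and $y_1^i=\nabla f_i(x_1,\xi_1^i)$.

For $k=1,\dots,K$, every agent $i$ performs the following steps.

1. *Frank–Wolfe step:*
$$\theta_k^i\in\arg\min_{\theta\in\mathcal X}\Big\langle y_k^i+\frac{\lambda_k}2\sum_jc_{ij}(z_k^i-z_k^j),\theta\Big\rangle,\qquad x_{k+1}^i=(1-\eta_k)x_k^i+\eta_k\theta_k^i .$$
2. *Atom exchange:* send $m_k^i=Q(\theta_k^i)$ to the neighbors. For $j=i$ and for each neighbor $j$, set
$$z_{k+1}^j=(1-\eta_k)z_k^j+\eta_km_k^j .$$
3. *Momentum update:*
$$y_{k+1}^i=\nabla f_i(x_{k+1}^i,\xi_{k+1}^i)+(1-\eta_k)\big(y_k^i-\nabla f_i(x_k^i,\xi_{k+1}^i)\big).$$

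Every sample and every call to $Q$ uses fresh randomness.

**Remark 1.** The penalty terms in Step 1 sum to zero over the agents. They therefore cancel when all agents are compared with one common point. This cancellation takes the place of gradient tracking.

## III. Main Results

### A. Assumptions and facts

**Assumption 1 (Network).** The matrix $[c_{ij}]$ is symmetric and doubly stochastic. Its positive off-diagonal entries are the edges of a connected graph.

Thus $W=(I-[c_{ij}])/2$ satisfies $0\preceq W\preceq I$, and its kernel consists of the constant vectors. Let $\rho$ be its smallest positive eigenvalue.

**Assumption 2 (Gradients).** For all $i$ and all $x,x'\in\mathcal X$, the vector $\nabla f_i(x,\xi^i)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$. Moreover,

$$\|\nabla F_i(x)\|\le G,\qquad \mathbb E\|\nabla f_i(x,\xi^i)-\nabla f_i(x',\xi^i)\|^2\le L^2\|x-x'\|^2 .$$

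**Fact 1 (Unique disjointness [21]).** Alice and Bob hold subsets of an $M$-element set with at most one common element. Deciding whether the subsets intersect, with error at most $1/3$, requires $\Omega(M)$ bits, even with shared randomness.

**Fact 2 (Sudakov's inequality [22]).** A smallest $\delta$-net of $\mathcal X$ has $\exp(O(w(\mathcal X)^2/\delta^2))$ points.

**Lemma 1.** *Let $0<\beta\le1/2$.*

*(a) A polytope with $N$ vertices, taken as its atoms, has a $0$-code of length $\lceil\log_2N\rceil$.*

*(b) The ball $\mathbb B_q^p$, $1\le q<2$, has a $\beta$-code of length $\lceil\beta^{2-\alpha}\rceil\lceil\log_2(2p+1)\rceil$.*

*(c) Every $\mathcal X$ has a $\beta$-code of expected length $O\big((1+w(\mathcal X)^2/D^2)\log^2(1/\beta)\big)$.*

See Appendix A for the proof.

### B. Convergence rate for convex stochastic optimization

Put $H=G+LD$, $C_1=HD/\sqrt\rho$ and $C_2=\sigma D+35C_1$. For $a\in\{2/3,1\}$, run Algorithm 1 with a $\beta$-code and

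$$\tau_k=k^{-a/2},\qquad\eta_k=\tau_{k+1}^2,\qquad\lambda_k=\frac{C_1(1-\eta_k)}{D^2\tau_{k+1}},\qquad\beta\le\tau_K.\tag{2}$$

**Lemma 2.** *Under Assumption 2 and (2), for all $i$ and $k\le K$,*

$$\mathbb E\|y_k^i-\nabla F_i(x_k^i)\|^2\le(\sigma+LD)^2\tau_k^2,\qquad\mathbb E\|z_k^i-x_k^i\|^2\le4D^2\tau_k^2 .$$

Bold letters denote stacked vectors, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x^i,y^i\rangle$ and the associated norm. Let $\bar x=\frac1n\sum_ix^i$, $\mathbf x^\perp=(x^i-\bar x)_i$ and $\mathbf F(\mathbf x)=\frac1n\sum_iF_i(x^i)$. Define

$$r_k=\mathbb E\|\mathbf x_k^\perp\|,\qquad\Pi_k=\frac{C_1}{2D^2\tau_k}\mathbb E\langle\mathbf z_k,W\mathbf z_k\rangle,\qquad\Psi_k=\mathbb E\mathbf F(\mathbf x_k)-F^*+\Pi_k .$$

**Lemma 3.** *Under Assumptions 1–2 and (2), for $k\le K$,*

$$Hr_k\le\sqrt{2C_1\tau_k\Pi_k}+2C_1\tau_k,\tag{3}$$

$$\Psi_{k+1}\le\Psi_k-\eta_k\big(\mathbb E\operatorname{gap}(\bar x_k)+Hr_k+\Pi_k\big)+C_2\eta_k\tau_k.\tag{4}$$

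Both lemmas are proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–2 hold, let $F$ be convex, and use (2) with $a=1$. Then*

$$\frac1n\sum_{i=1}^n\mathbb EF(x_K^i)-F^*\le4C_2K^{-1/2}.$$

### C. Convergence rate for nonconvex optimization

**Theorem 2.** *Let Assumptions 1–2 hold and use (2) with $a=2/3$. Then*

$$\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\mathbb E\operatorname{gap}(x_k^i)\le5C_2K^{-1/3}.$$

Appendix C proves Theorems 1 and 2.

### D. Bit complexity

Call a function *regular* if its gradient is $1$-Lipschitz and has norm at most $1$ on $\mathcal X$.

In a *protocol*, agent $i$ knows $F_i$ completely. The agents share random bits and have unlimited computation and unlimited rounds. They send arbitrary bits along edges on a schedule fixed in advance, so silence carries no information. A protocol is *$\varepsilon$-accurate* if, for all regular $F_1,\dots,F_n$, agent 1 returns a point $x\in\mathcal X$ with $\operatorname{gap}(x)\le\varepsilon$ with probability at least $2/3$. A *balanced cut* divides the agents into two groups of size at least $n/3$ each.

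**Theorem 3.** *For each $q\in[1,2)$ there is $c>0$ with the following property. Let $\varepsilon\le c$, $p\ge\varepsilon^{-5\alpha}$ and $\mathcal X=\mathbb B_q^p$. On any network, every $\varepsilon$-accurate protocol sends at least*

$$c\,\varepsilon^{-(2+q)/(2-q)}$$

*bits across every balanced cut. If accuracy is required only for linear $F_i$, it sends at least $c\,\varepsilon^{-2q/(2-q)}$ bits.*

**Theorem 4.** *There is $c>0$ with the following property. For all $\varepsilon\le c$ and all integers $J\ge1$, there is a polytope of diameter $2$ with $2^{O(J\log(1/\varepsilon))}$ vertices on which every $\varepsilon$-accurate protocol sends at least $cJ\varepsilon^{-3}/\log(2J)$ bits across every balanced cut.*

**Corollary 1.** *Fix a network and $q\in[1,2)$, and let $\varepsilon$ and $p$ be as in Theorem 3. The least number of bits used by an $\varepsilon$-accurate protocol on $\mathbb B_q^p$ is*

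$$\Omega\big(\varepsilon^{-(2+q)/(2-q)}\big)\qquad\text{and}\qquad O\big(\varepsilon^{-(2+q)/(2-q)}\log p\big).$$

*Algorithm 1 attains the upper bound even with stochastic gradients satisfying Assumption 2 with $L=G=\sigma=1$. It uses $O(\varepsilon^{-3})$ samples and linear minimizations. For convex $F$ and the criterion $F(x)-F^*\le\varepsilon$, both bit bounds hold with exponent $2q/(2-q)$.*

The lower bounds rest on three lemmas. The first concerns a discrete problem.

Let $m$ be a power of two and let $\Sigma=\mathbb F_2^{\log_2m}$. The *base graph* has layers $0,\dots,T$, each a copy of $\Sigma^4$. It joins $(s_1,s_2,s_3,s_4)$ to every $(s_2,s_3,s_4,s_5)$ in the next layer. Replace each vertex by four copies indexed by $\mathbb Z_4$, and join all copies of adjacent vertices. The resulting graph has vertex set $V=V_0\cup\dots\cup V_T$. A vertex $v$ has a set $N^+(v)$ of $4m$ successors and a set $N^-(v)$ of $4m$ predecessors, whenever the corresponding layer exists.

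In the *hidden path problem*, Alice holds $A\subseteq V$ and Bob holds $B\subseteq V$. They are promised that $A\cap B=\{v_0,\dots,v_T\}$ is a path with $v_j\in V_j$. Alice knows $v_0$ and must find $v_T$.

**Lemma 4.** *Let $m^2\ge100T^3$. Suppose that a protocol, given any $J$ hidden path instances, solves at least $0.9J$ of them with probability at least $2/3$. Then it uses $\Omega(JmT/\log(2J))$ bits.*

The second lemma shows that Alice can read an intersection from an approximate linear maximizer over $\mathbb B_q^s$.

**Lemma 5.** *For $q\in[1,2)$ there are $c_0\in(0,1]$ and $C$ such that the following holds whenever $M\le c_0s$. One can assign to each $A\subseteq[M]$ a vector $a\in\mathbb R^s$ and nonnegative $C^2$ functions $(\chi_u)_{u\in[M]}$, and to each $B\subseteq[M]$ a vector $b\in\mathbb R^s$, with these properties.*

*(i) $\|a\|_\infty,\|b\|_\infty\le s^{1/q-1}$.*

*(ii) On $\mathbb B_q^s$,*
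$$\sum_u\chi_u\le C,\qquad\sum_u\|\nabla\chi_u\|_\infty\le Cs^{1/q-1},\qquad\sum_u\|\nabla^2\chi_u\|\le Cs^{2/q-1}.$$

*(iii) If $A\cap B=\{u\}$, then $\langle a+b,y^\circ\rangle=1$ for some $y^\circ\in\mathbb B_q^s$. Moreover, $\chi_u(y)\ge1$ for every $y\in\mathbb B_q^s$ with $\langle a+b,y\rangle\ge3/4$.*

The third lemma places $T$ such intersection problems in sequence inside one ball.

**Lemma 6.** *Fix $q\in[1,2)$. There is $c'>0$ such that the following holds for all large $T$. Let $s=\lfloor T^\alpha\rfloor$, and let $m$ be the largest power of two with $4m\le c_0s$. From a hidden path instance, Alice and Bob can form, without communication, regular functions $F_A$ and $F_B$ on the unit $\ell_q$ ball of $\mathbb R^V\times\mathbb R^s$. At every point where $F_A+F_B$ has gap at most $c'/T$, the largest coordinate in $V_T$ is that of $v_T$.*

Appendices D–F prove the lemmas. Appendix G derives Theorems 3 and 4 and Corollary 1.

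**Remark 2.** In Lemma 6 the path becomes a valley with slope of order $1/T$. Near each path vertex, a linear term in the $s$ auxiliary coordinates is switched on. Until that term is nearly optimized, it keeps the gap large. Once it is nearly optimized, Alice's function reads the next vertex and creates a slope toward it.

The auxiliary coordinates may move only a Euclidean distance of order $1/T$, so smoothness limits this reading to an effect of order $1/T^2$ on function values. The reading therefore supplies the slope only on the first $1/T$ of the next edge, and a fixed ramp supplies the rest. A ridge between the valley and the origin slopes back to the entrance and removes the other stationary points.

## IV. Examples

The following consequences hold on a fixed network with $L,G,\sigma,D$ of constant order.

**The $\ell_1$ ball.** Each message is one signed index. The nonconvex cost is $O(\varepsilon^{-3}\log p)$ bits, and $\Omega(\varepsilon^{-3})$ bits are necessary when $p\ge\varepsilon^{-10}$. Thus no method that sends a bounded number of atoms per link and iteration can improve the exponent in $K^{-1/3}$ uniformly in the dimension, even with exact gradients.

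**The $\ell_{5/4}$ ball.** This set appears in the experiments of [1]. In high dimension its bit exponents are $10/3$ for convex objectives and $13/3$ for nonconvex ones.

**General sets.** Lemma 1(c) and Theorem 2 give an expected cost of $O\big((1+w(\mathcal X)^2)\varepsilon^{-3}\log^2(1/\varepsilon)\big)$ bits on every compact convex set. This code need not be efficiently computable. On a trace norm ball, the identity code gives Theorems 1 and 2 with rank-one messages.

## V. Conclusions

A one-sample distributed FW method can attain the rates $K^{-1/2}$ and $K^{-1/3}$ while exchanging only compressed atoms. On a fixed network, its bit cost is optimal up to logarithms for high-dimensional $\ell_q$ balls with $q<2$, and for nonconvex objectives on worst-case polytopes. On these balls, nonconvexity raises the bit exponent by exactly one.

We do not claim optimal dependence on $n$, $\rho$ or $\sigma$. Unlike the steps in [1], the penalty in (2) uses bounds on problem parameters. The Euclidean ball and the regime of moderate dimension are not resolved here.

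## VI. Appendix

### A. Proof of Lemma 1

(a) Send the index of the vertex.

(b) Here $D=2$. Put $t=\beta^{2/(2-q)}$, and obtain $\theta'$ from $\theta$ by zeroing the entries of magnitude at most $t$. Then

$$\|\theta-\theta'\|^2\le t^{2-q}=\beta^2,\qquad\|\theta'\|_1\le R:=t^{1-q}.$$

Consider a random vector equal to $R\operatorname{sign}(\theta'_l)e_l$ with probability $|\theta_l'|/R$, and to zero with the remaining probability. Let $Q(\theta)$ be the average of $\lceil R^2\rceil=\lceil\beta^{2-\alpha}\rceil$ independent copies. It has mean $\theta'$ and variance at most $1$.

(c) Let $I=\lceil\log_2(1/\beta)\rceil$. Let $\pi_j$ map to a nearest point of a smallest $2^{-j}D$-net of $\mathcal X$, so that $\pi_0$ is constant. The increment $\Delta_j=\pi_j\theta-\pi_{j-1}\theta$ has norm at most $3\cdot2^{-j}D$.

Independently for $j=1,\dots,I$, send the two net points defining $\Delta_j$ with probability $p_j=\min\{1,12I4^{-j}\}$. The receiver adds $\Delta_j/p_j$ to $\pi_0\theta$ for each received level. The bias is at most $\beta D\le D/2$, and the variance is at most $3D^2/4$. By Fact 2, each level costs $O(1+Iw(\mathcal X)^2/D^2)$ bits in expectation. ∎

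### B. Proofs of Lemmas 2 and 3

Since $(k+1)^a-1\le k^a$,

$$(1-\eta_k)\tau_k^2\le\tau_{k+1}^2=\eta_k.\tag{5}$$

Consequently, if $u_1\le A$ and $u_{k+1}\le(1-\eta_k)^2u_k+A\eta_k^2$, then $u_k\le A\tau_k^2$ by induction.

*Proof of Lemma 2.* Let $e_k^i=y_k^i-\nabla F_i(x_k^i)$. The difference $e_{k+1}^i-(1-\eta_k)e_k^i$ is the conditionally centered version of

$$\eta_k\nabla f_i(x^i_{k+1},\xi^i_{k+1})+(1-\eta_k)\big(\nabla f_i(x^i_{k+1},\xi^i_{k+1})-\nabla f_i(x^i_k,\xi^i_{k+1})\big).$$

Its conditional second moment is at most $\eta_k^2(\sigma+LD)^2$. The recursion above gives the first bound.

Next,

$$z_{k+1}^i-x_{k+1}^i=(1-\eta_k)(z_k^i-x_k^i)+\eta_k(m_k^i-\theta_k^i).$$

Split each $m_k^i-\theta_k^i$ into its conditional mean and a centered part. The means contribute a vector of norm at most $\beta D\le\tau_kD$ to $z_k^i-x_k^i$. By the same recursion, the centered parts contribute second moment at most $D^2\tau_k^2$. ∎

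*Proof of Lemma 3.* We omit the index $k$ where possible. We have $\|\mathbf x^\perp\|\le\|\mathbf z^\perp\|+\|\mathbf x-\mathbf z\|$ and $\rho\|\mathbf z^\perp\|^2\le\langle\mathbf z,W\mathbf z\rangle$. With Lemma 2 and $HD=C_1\sqrt\rho\le C_1$, these give (3).

Expanding the update of $\mathbf z$ gives

$$\Pi_{k+1}=\frac{\tau_k}{\tau_{k+1}}(1-\eta)^2\Pi_k+\eta\lambda\,\mathbb E\langle W\mathbf z,\mathbf m\rangle+\frac{C_1\eta^2}{2D^2\tau_{k+1}}\mathbb E\langle\mathbf m,W\mathbf m\rangle .$$

We bound the three terms in turn.

- By (5) and $\eta\le2/3$, the first coefficient is at most $(1-\eta)^{3/2}\le1-7\eta/6$.
- We have $\lambda\le C_1/(D^2\tau)$, $\beta\le\tau$ and $\|W\mathbf z\|^2\le\langle\mathbf z,W\mathbf z\rangle$. Replacing $\mathbf m$ by $\boldsymbol\theta$ in the second term therefore costs at most $\eta\sqrt{2C_1\tau\Pi_k}$.
- Finally, $\mathbb E\langle\mathbf m,W\mathbf m\rangle\le\mathbb E\|\mathbf m-\mathbf x_1\|^2\le4D^2$.

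Hence

$$\Pi_{k+1}\le\Big(1-\frac{7\eta}6\Big)\Pi_k+\eta\Big(\lambda\,\mathbb E\langle W\mathbf z,\boldsymbol\theta\rangle+\sqrt{2C_1\tau\Pi_k}+2C_1\tau\Big).\tag{6}$$

With $\nabla\mathbf F=(\nabla F_i(x^i))_i$, smoothness gives

$$\mathbf F(\mathbf x_{k+1})\le\mathbf F(\mathbf x)+\eta\langle\nabla\mathbf F,\boldsymbol\theta-\mathbf x\rangle+\eta C_1\tau/2.\tag{7}$$

Let $u$ attain $\operatorname{gap}(\bar x)$, and put $\mathbf u=(u,\dots,u)$. Since $W\mathbf u=0$, Step 1 implies $\langle\mathbf y+\lambda W\mathbf z,\boldsymbol\theta\rangle\le\langle\mathbf y,\mathbf u\rangle$. Thus

$$\begin{aligned}\langle\nabla\mathbf F,\boldsymbol\theta-\mathbf x\rangle+\lambda\langle W\mathbf z,\boldsymbol\theta\rangle&\le\langle\nabla\mathbf F,\mathbf u-\mathbf x\rangle+D\|\mathbf e\|\\&\le-\operatorname{gap}(\bar x)+H\|\mathbf x^\perp\|+D\|\mathbf e\|.\end{aligned}$$

Combining this with (6), (7) and Lemma 2,

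$$\frac{\Psi_{k+1}-\Psi_k}{\eta}\le-\mathbb E\operatorname{gap}(\bar x)+Hr_k-\frac76\Pi_k+\sqrt{2C_1\tau\Pi_k}+(\sigma D+3.5C_1)\tau .$$

By (3) and the arithmetic–geometric mean inequality, $2Hr_k+\sqrt{2C_1\tau\Pi_k}\le\Pi_k/6+31C_1\tau$. This proves (4). ∎

### C. Proofs of Theorems 1 and 2

For all feasible $\mathbf x$ we have $|\mathbf F(\mathbf x)-F^*|\le GD$ and $|\mathbf F(\mathbf x)-F(\bar x)|\le G\|\mathbf x^\perp\|$. Also $\Pi_1=0$.

*Theorem 1.* Convexity gives $\operatorname{gap}(\bar x)+H\|\mathbf x^\perp\|\ge\mathbf F(\mathbf x)-F^*$. With $\eta_k=1/(k+1)$, inequality (4) becomes

$$(k+1)\Psi_{k+1}\le k\Psi_k+C_2k^{-1/2}.$$

So $\Psi_K\le3C_2K^{-1/2}$. The quantity in the theorem is at most $\Psi_K-\Pi_K+2Hr_K$. By (3), this is at most $\Psi_K+6C_1\tau_K\le4C_2K^{-1/2}$. ∎

*Theorem 2.* Since $\Pi_k\ge\Psi_k-GD$, inequality (4) gives $\Psi_{k+1}\le(1-\eta_k)\Psi_k+\eta_k(GD+C_2)$. Hence all $\Psi_k$ lie in $[-GD,GD+C_2]$, an interval of length at most $2C_2$.

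The gap is $H$-Lipschitz on $\mathcal X$, so $\frac1n\sum_i\mathbb E\operatorname{gap}(x_k^i)\le\mathbb E\operatorname{gap}(\bar x_k)+Hr_k$. Divide (4) by $\eta_k$ and sum by parts:

$$\sum_{k=1}^K\frac1n\sum_i\mathbb E\operatorname{gap}(x_k^i)\le\frac{2C_2}{\eta_K}+C_2\sum_{k=1}^Kk^{-1/3}\le5C_2K^{2/3}.\qquad∎$$

### D. Proof of Lemma 4

We reduce from unique disjointness on $J$ groups of $T(m-1)$ elements. Index the elements of a group by $(j,c)\in[T]\times(\Sigma\setminus\{0\})$. Each group produces one instance, using independent shared randomness.

*Paths.* A word in $\Sigma^T$ determines a path in the base graph starting at $(0,0,0,0)$. Draw a uniform *main word* $\omega$. For each $(j,c)$, draw a word $\omega^{j,c}$ that agrees with $\omega$ before position $j$, equals $\omega_j+c$ at position $j$, and has fresh uniform symbols afterwards. Its *tail* consists of its vertices in layers $j,\dots,T$.

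A *collision* occurs if a tail meets the main path or another tail. Two of these words that first differ at position $j$ visit different vertices in layers $j,\dots,j+3$. In any later layer they meet with probability $m^{-4}$. There are at most $mT$ words, so a collision has probability at most $(mT)^2Tm^{-4}\le0.01$.

*Inputs.* Give each base vertex $u$ a pair $(x_u,y_u)\in\mathbb Z_4^2$, with $x_u$ known to Alice and $y_u$ to Bob.

- On the main path, use $(1,1)$.
- If there is no collision, use the two players' membership bits for $(j,c)$ on the tail of $\omega^{j,c}$.
- Everywhere else, use $(0,0)$.

Call $u$ *marked* if $x_u+y_u\in\{2,3\}$. Now randomize each pair independently, as in [18]. With probability $1/2$ replace $(x_u,y_u)$ by $(1-x_u,-y_u)$, and then add $(r,-r)$ for a uniform $r\in\mathbb Z_4$. This preserves the mark and makes the pair uniform among the pairs with that mark. Set

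$$A=\{(u,x_u)\}_u,\qquad B=\{(u,i):i+y_u\in\{2,3\}\}.$$

Then $A\cap B$ contains exactly one copy of each marked vertex and nothing else. Alice takes $v_0$ to be her copy of the starting vertex.

*Test.* Run the protocol on the $J$ instances in uniformly random order, stopping it at its bit budget. A group *passes* if its answer is a copy of the end of its main path.

If the disjointness inputs are disjoint, only the main paths are marked. The instances are then valid, independent and identically distributed. Because of the random order, each group passes with probability at least $\frac23\cdot0.9=0.6$.

Suppose instead that the inputs intersect at $(j,c)$ in some group. Unless a collision occurs, that group's marked set is the union of the paths of $\omega$ and $\omega^{j,c}$. Consider the experiment in which this union is always the marked set. Since $\Sigma$ has characteristic two, the two words are exchangeable. The law of the input depends on them only through the union, so the protocol names their two ends with equal probability. The ends coincide with probability at most $m^{-4}$. The group therefore passes with probability at most $0.01+(1+m^{-4})/2\le0.52$.

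After $O(\log(2J))$ repetitions, Alice knows every passing probability to within $0.03$, with probability at least $2/3$. This decides disjointness, and Fact 1 completes the proof. ∎

### E. Proof of Lemma 5

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

*Case $q=1$.* Take $a=\mathbf 1_A/2$, $b=\mathbf 1_B/2$ and $\chi_u(y)=\psi(y_u)$. At most four coordinates of $y$ exceed $1/4$, which gives (ii). For (iii), take $y^\circ=e_u$. Since $\langle a+b,y\rangle\le y_u+(1-|y_u|)/2$, a value of at least $3/4$ forces $y_u\ge1/2$.

*Case $q>1$.* Put $\Gamma=4^{1/(q-1)}$, $\gamma=1/(128\Gamma^2)$ and $c_0=\gamma^2/4$. By Hoeffding's inequality and a union bound, there are vectors $\zeta_B\in\{\pm1\}^s$, one for each $B\subseteq[M]$, with $|\langle\zeta_B,\zeta_{B'}\rangle|\le\gamma s$ for $B\ne B'$.

Fix a smooth odd function $\operatorname{clip}$ that equals the identity on $[-\Gamma,\Gamma]$. Choose it bounded by $2\Gamma$, with derivative in $[0,1]$ and bounded second derivative. Define $a=0$, $b=s^{1/q-1}\zeta_B$, and

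$$\ell_{B'}(y)=\frac1s\sum_{l=1}^s(\zeta_{B'})_l\operatorname{clip}(s^{1/q}y_l),\qquad\chi_u(y)=\sum_{B':\,A\cap B'=\{u\}}\psi(\ell_{B'}(y)).$$

Since $|x-\operatorname{clip}(x)|\le\Gamma^{1-q}|x|^q$, we have $|\ell_B(y)-\langle b,y\rangle|\le1/4$ on $\mathbb B_q^s$. This gives (iii), with $y^\circ=s^{-1/q}\zeta_B$.

Suppose that $k$ sets $B'$ satisfy $\ell_{B'}(y)\ge1/4$. Summing over them and applying Cauchy–Schwarz gives $k/4\le2\Gamma\sqrt{k+\gamma k^2}$, so $k\le128\Gamma^2$. Only these sets contribute to the sums in (ii). Each $\nabla\ell_{B'}$ has entries of magnitude at most $s^{1/q-1}$, and each $\nabla^2\ell_{B'}$ is diagonal with entries $O(s^{2/q-1})$. The chain rule gives (ii). ∎

### F. Proof of Lemma 6

The notation in this subsection is local. Put $\kappa=1/T$ and $R=1000$. Write points of the ball as $(t/R,y)$, with $t\in\mathbb R^V$ and $y\in\mathbb R^s$. This rescaling does not change the gap. Feasible points satisfy $\|t\|\le R$ and $y\in\mathbb B_q^s$. We will use

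$$s^{1/q-1/2}\le T,\qquad\|y\|_1\le s^{1-1/q}.\tag{8}$$

The letter $C$ and the $O$-notation refer to constants depending only on $q$. We choose, in this order, a large $\Lambda$, a small $\gamma_1$, a much smaller $\gamma_2$, and a large $T$.

**Construction.** Define

$$z_v=(t_v-1)_+,\qquad w_j=\sum_{v\in V_j}z_v^2,\qquad n_j=\sum_{i:|i-j|\ge2}w_i,$$

$$S=\sum_jw_j,\qquad U=\kappa\sum_jjw_j,\qquad P(S)=S^2-7.5S+12 .$$

Then $0\le U\le S\le R^2$, and at most $R^2$ of the $z_v$ are nonzero. Fix three $C^2$ functions:

- $h^-$ takes values in $[0,1]$, vanishes outside $(1/2,3/2)$, and equals $1$ on $[3/4,5/4]$.
- $h^+$ is nondecreasing, equals $0$ up to $3/2$, and equals $1$ from $7/4$ on.
- $\phi$ vanishes on $(-\infty,0]$, with $\phi'(x)=3x^2-2x^3$ on $[0,1]$ and $\phi'=1$ on $[1,\infty)$.

Thus $0\le\phi'(x)\le\min\{1,2|x|\}$ and $0\le\phi(x)\le\min\{|x|,x^2\}$.

For each nonempty $N^\pm(v)$, apply Lemma 5 to $A\cap N^\pm(v)$ and $B\cap N^\pm(v)$. This gives $a_v^\pm$, $b_v^\pm$ and $\chi_{v,u}^\pm$. Put

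$$E_v^\pm=\gamma_1\kappa^2\sum_{u\in N^\pm(v)}\phi\big(t_u/\kappa+2\chi_{v,u}^\pm(y)\big)+\gamma_2\kappa\langle a_v^\pm+b_v^\pm,y\rangle,$$

with $E_v^\pm=0$ if $N^\pm(v)$ is empty. The objective is

$$\begin{aligned}\Phi={}&\Lambda\sum_{v\notin A}t_v^2+\Lambda\sum_{v\notin B}t_v^2+\sum_v\min\{t_v,0\}^2+\frac{\gamma_1\kappa}6\|t\|^2\\&+32\sum_jw_jn_j+P(S)U\\&-\gamma_1\kappa\,t_{v_0}\Big(1-\sum_{v\in V_1}h^+(z_v)\Big)-\sum_{v,\pm}h^\pm(z_v)E_v^\pm .\end{aligned}$$

Bob takes the second sum and the terms containing $b_v^\pm$. Alice takes the rest.

**Regularity.** The first line has a bounded Lipschitz gradient. The derivative of the second line in $t_v$, for $v\in V_j$, is $2z_vd_j$, where

$$d_j=64n_j+P'(S)U+\kappa jP(S).\tag{9}$$

The map $t\mapsto w$ is $2R$-Lipschitz from $\ell_2$ to $\ell_1$. So the $d_j$ are uniformly bounded and uniformly Lipschitz, and the vector $(2z_vd_j)_v$ is bounded and Lipschitz.

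Near any feasible point, only $O(1)$ terms of the third line are nonzero. It therefore suffices to bound each player's part of $E_v^\pm$ and its first two derivatives. The linear parts are bounded by Lemma 5(i) and (8).

For the remaining part, put $Y_u=t_u+2\kappa\chi^\pm_{v,u}(y)$. By Lemma 5(ii) and (8), the vector $Y$ and its Jacobian $Y'$ have norm $O(1)$. So $\kappa^2\sum_u\phi(Y_u/\kappa)$ and its gradient are $O(1)$. Its Hessian is

$$Y'^{\mathsf T}\operatorname{diag}\big(\phi''(Y_u/\kappa)\big)Y'+2\kappa^2\sum_u\phi'(Y_u/\kappa)\nabla^2\chi^\pm_{v,u},$$

which has norm $O(1+\kappa^2s^{2/q-1})=O(1)$. Dividing both players' parts by one constant therefore gives regular $F_A$ and $F_B$.

Now let $(t,y)$ have gap at most $\varepsilon_0:=\gamma_2\kappa/10$ for $\Phi$, and write $g=\nabla_t\Phi$. For every feasible $(t',y')$,

$$\langle g,t-t'\rangle+\langle\nabla_y\Phi,y-y'\rangle\le\varepsilon_0.\tag{10}$$

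Zeroing coordinates preserves feasibility, so

$$\sum_{v\in Z}g_vt_v\le\varepsilon_0\qquad\text{for every }Z\subseteq V.\tag{11}$$

**Step 1: coordinates off the path are small.** Let $u\notin A\cap B$. The first line of $\Phi$ contributes at least $2\Lambda t_u^2$ to $g_ut_u$. The second line and the terms containing $(h^\pm)'(z_u)$ contribute at least $-Ct_u^2$, because they are bounded and vanish unless $t_u>1$.

The terms containing $\phi'$ contribute at least $-Ct_u^2-4\kappa\bar\chi_u|t_u|$. Here $\bar\chi_u$ is the sum of $h^\pm(z_v)\chi_{v,u}^\pm$ over the pairs $(v,\pm)$ with $u\in N^\pm(v)$, and $\sum_u\bar\chi_u\le C$. For large $\Lambda$ it follows that

$$\sum_{u\notin A\cap B}g_ut_u\ge\sum_{u\notin A\cap B}t_u^2-C\kappa^2.\tag{12}$$

By (11), $\sum_{u\notin A\cap B}t_u^2\le\kappa$. In particular, $z_u=0$ off the path.

From now on write $t_i,z_i,g_i$ for the entries at $v_i$, and set $z_{-1}=z_{T+1}=0$. Then $w_i=z_i^2$, and

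$$g_i=2z_id_i+2\min\{t_i,0\}+\gamma_1\kappa(t_i/3-\pi_i)+r_i,\tag{13}$$

where

$$\pi_i=h^+(z_{i-1})\,\phi'\big(t_i/\kappa+2\chi^+_{v_{i-1},v_i}\big)+h^-(z_{i+1})\,\phi'\big(t_i/\kappa+2\chi^-_{v_{i+1},v_i}\big).$$

For $i=0$ the first summand is replaced by $1-h^+(z_1)$, and for $i=T$ the second is absent. Thus $0\le\pi_i\le2$.

The remainder $r_i$ collects the terms containing $(h^\pm)'(z_i)$, so it vanishes unless $1/2<z_i<7/4$. Using $\phi(x)\le x^2$ off the path and $\phi(x)\le|x|$ on it gives $|E^\pm_{v_i}|\le C\gamma_1\kappa$. Hence

$$|r_i|\le C\gamma_1\kappa,\qquad r_0=-(h^+)'(z_0)E_{v_0}^+\le C\gamma_2\kappa.\tag{14}$$

The last bound uses $\phi\ge0$ and $(h^+)'\ge0$.

**Step 2: all $g_v$ are small.** Fix $j$ maximizing $z_j$. If $|i-j|\ge2$, then $n_i\ge w_j$ and $S\le n_i+3w_j\le4n_i$. So (9) gives

$$d_i\ge16S-7.5S-7.5S=S\qquad(|i-j|\ge2).\tag{15}$$

For these $i$ we have $z_i\le1/2$, since otherwise $g_i\ge1/4-C\kappa$, contrary to (11).

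If $t_j>7$, then $P(S),P'(S)>0$ and $r_j=0$. So $g_j\ge\gamma_1\kappa/3$, again contrary to (11). Hence $t_i\le7$ for all $i$.

Let $t^\circ$ keep the positive path coordinates of $t$ in layer $0$ and in layers $j-2,\dots,j+2$, and set all other coordinates to zero. Then $\|t^\circ\|_1\le42$.

Each discarded path coordinate has $g_it_i\ge0$. For $t_i\le0$ this follows directly from (13). For $t_i>0$ it follows from (13), (15) and $\pi_i=r_i=0$. Together with (12),

$$\langle g,t-t^\circ\rangle\ge-C\kappa^2.\tag{16}$$

By Lemma 5 and (8), $|\langle\nabla_y\Phi,y\rangle|\le C\gamma_2\kappa+C\kappa^2$. Apply (10) to the feasible points $(t^\circ\pm e_v,0)$. For small $\gamma_2$ and large $T$, we obtain

$$|g_v|\le\gamma_1\kappa/100\quad(v\in V).\tag{17}$$

By (13) and (14), also

$$|z_id_i|\le C\gamma_1\kappa\quad(0\le i\le T).\tag{18}$$

**Step 3: $S\ge1/4$.** Suppose that $S<1/4$. Then all $r_i$ vanish, $\pi_0=1$, and $\pi_i=0$ for $i\ge1$. For $i\ge1$ we have $U\le2\kappa iS+n_i$, so

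$$d_i\ge\kappa i\,(P(S)-15S)>0 .$$

If $z_i>0$, then $g_i\ge\gamma_1\kappa/3$, contrary to (17). So $z_i=0$ for all $i\ge1$, and $d_0=0$. Since $t_0<3/2$, we get $g_0\le-\gamma_1\kappa/2$. This also contradicts (17).

**Step 4: $z_{j\pm1}\le0.01$.** By (15) and (18), $z_i=O(\kappa)$ for $|i-j|\ge2$. Only $O(1)$ of these are nonzero. Therefore $n_j=O(\kappa^2)$ and $w_j\ge1/13$, and (18) gives $|d_j|\le C\gamma_1\kappa$. Moreover,

$$U=\kappa(jS+w_{j+1}-w_{j-1})+O(\kappa^2).$$

Substituting into (9),

$$\big|P'(S)(jS+w_{j+1}-w_{j-1})+jP(S)\big|\le C\gamma_1,\tag{19}$$

$$d_{j+e}=64w_{j-e}+e\kappa P(S)+O(\gamma_1\kappa),\tag{20}$$

where (20) holds for $e=\pm1$ whenever layer $j+e$ exists.

Suppose that $z_{j+e}>0.01$. If layer $j-e$ exists, (20) gives $d_{j-e}\ge10^{-3}$, so $z_{j-e}=O(\kappa)$ by (18). Otherwise $z_{j-e}=0$. In both cases, (18) and (20) at $j+e$ give $|P(S)|\le C\gamma_1$. Since $P'^2=4P+8.25$, we have $|P'(S)|\ge2$.

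If $j\ge1$, then $jS-w_{j-1}\ge jw_j$. So the left side of (19) is at least $j(2/13-C\gamma_1)\ge1/13$. If $j=0$, it is at least $2w_1\ge2\cdot10^{-4}$. Both are impossible for small $\gamma_1$.

Hence $z_{j\pm1}\le0.01$. In particular, $0\le S-z_j^2\le10^{-3}$ and $S\le37$.

**Step 5: the point lies on the ridge or in the valley.** We claim that there is a sign $e$ such that

$$h^e(z_j)=1,\qquad h^{-e}(z_j)=0,\qquad eP(S)\le-1,\tag{21}$$

and that $e=+1$ if $j=0$.

Let $j\ge1$. Since $SP'(S)+P(S)=3(S-1)(S-4)$ and $|P'(S)|\le67$, inequality (19) gives $3|S-1||S-4|\le0.01$. So $S$ is within $0.01$ of $1$ or of $4$. These two cases give (21) with $e=-1$ and $e=+1$, respectively.

Let $j=0$, so that $\pi_0=1$. If $z_0<7/4$, then $P'(S)<0$ and $d_0\le C\kappa^2$. By (13) and (14),

$$g_0\le-\gamma_1\kappa/12+C\gamma_2\kappa+C\kappa^2,$$

contrary to (17). If $z_0>2.04$, then $d_0\ge0$ and $r_0=0$. So $g_0\ge\gamma_1\kappa/75$, again contrary to (17). Hence $z_0\ge7/4$ and $S\in[3,4.2]$, where $P\le-1$. This proves the claim.

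**Step 6: the vertex is $v_T$.** Suppose that $(j,e)\ne(T,+1)$. Then layer $j+e$ exists. By Steps 4 and 5, $h^e(z_j)=1$ is the only nonzero value among all $h^\pm(z_v)$.

If layer $j-e$ exists, then $d_{j-e}>0$ by (20) and (21), and $\pi_{j-e}=r_{j-e}=0$. So $z_{j-e}>0$ would give $g_{j-e}\ge\gamma_1\kappa/3$, contrary to (17). Thus $z_{j-e}=0$ in all cases, and (20) gives $d_{j+e}<0$.

Let $a=a^e_{v_j}$ and $b=b^e_{v_j}$, and take $y^\circ$ from Lemma 5(iii). The point $(t^\circ,0.9y^\circ)$ is feasible. By (10), (16), Lemma 5(ii) and (8),

$$\gamma_2\kappa\big(0.9-\langle a+b,y\rangle\big)\le\gamma_2\kappa/10+C\kappa^2 .$$

For large $T$ this gives $\langle a+b,y\rangle\ge3/4$, and therefore $\chi^e_{v_j,v_{j+e}}(y)\ge1$.

If $t_{j+e}\ge-\kappa$, then $\pi_{j+e}\ge1$, and (13) gives $g_{j+e}\le\gamma_1\kappa(1.01/3-1)$. If $t_{j+e}<-\kappa$, then (13) gives $g_{j+e}\le-2\kappa$. Both contradict (17).

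So $j=T$ and $e=+1$, which gives $t_{v_T}>2$. By Step 1, every other coordinate in $V_T$ is at most $\sqrt\kappa$. ∎

### G. Proofs of Theorems 3 and 4 and Corollary 1

Fix a balanced cut with sides of sizes $n_A$ and $n_B$, where agent 1 is on the first side. Given regular $F_A$ and $F_B$, assign $\frac n{3n_A}F_A$ to each agent on the first side and $\frac n{3n_B}F_B$ to each agent on the second. These functions are regular, and $F=(F_A+F_B)/3$. Alice and Bob can simulate the two sides by exchanging only the bits that cross the cut.

*Theorem 3.* Take $T=\lfloor c'/(3\varepsilon)\rfloor$ in Lemma 6, where we may assume $c'\le1$. The construction has dimension $4(T+1)m^4+s\le T^{5\alpha}\le p$. Adding unused coordinates does not change the gap.

An $\varepsilon$-accurate protocol therefore solves the hidden path problem. Since $m=\Theta(T^\alpha)$ and $\alpha\ge2$, we have $m^2\ge100T^3$ for large $T$. Lemma 4 with $J=1$ gives $\Omega(mT)=\Omega(\varepsilon^{-\alpha-1})$ bits.

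For linear objectives, take $T=\lfloor1/(12\varepsilon)\rfloor$, $s=\lfloor T^\alpha\rfloor$ and $M=\lfloor c_0s\rfloor$. Given a unique disjointness instance on $[M]$, use Lemma 5 to form

$$F_A(y)=-\langle a,y\rangle/T,\qquad F_B(y)=-\langle b,y\rangle/T .$$

These are regular by (8). If the sets intersect, any point of gap at most $\varepsilon$ has $\langle a+b,y\rangle\ge3/4$. The common element is then among the $O(1)$ indices with $\chi_u(y)\ge1$. The players check these indices with $O(\log M)$ further bits. Fact 1 gives $\Omega(M)=\Omega(\varepsilon^{-\alpha})$. ∎

*Theorem 4.* Use Lemma 6 with $q=1$ and $T=\lfloor c'/(30\varepsilon)\rfloor$. Let $p'\le\varepsilon^{-10}$ be its dimension. The polytope $\mathcal X=J^{-1/2}(\mathbb B_1^{p'})^J$ has diameter $2$ and $(2p')^J$ vertices.

Given $J$ hidden path instances, Alice forms $\frac1J\sum_lF_{A_l}(\sqrt J\,x^l)$, and Bob does likewise. These functions are regular, and the gap of $F$ is the average of the $J$ individual gaps. If it is at most $\varepsilon$, then at least $0.9J$ individual gaps are at most $10\varepsilon$. Alice solves those instances by Lemma 6. Lemma 4 now gives the bound. ∎

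*Corollary 1.* The lower bounds follow from Theorem 3, since gap and suboptimality coincide for linear $F$.

For the nonconvex upper bound, take $K=\lceil(15nC_2/\varepsilon)^3\rceil$ and the code of Lemma 1(b) with $\beta=K^{-1/3}$. Agent 1 returns $x_k^1$ for a uniformly random $k\le K$. Theorem 2 and Markov's inequality give accuracy $\varepsilon$ with probability at least $2/3$. Each link carries

$$O(K\beta^{2-\alpha}\log p)=O(\varepsilon^{-\alpha-1}\log p)$$

bits. The convex case follows in the same way from Theorem 1, with $K=\Theta(\varepsilon^{-2})$, $\beta=K^{-1/2}$ and output $x_K^1$. ∎
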